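# Monotonicity of Linear Separability by Double Counting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Label $n$ independent points in $d$-space by fair coin tosses, and draw the two classes from densities $f_0(x)$ and $f_0(x+tw)$. Bruckstein and Cover showed that the probability of linear separability is nondecreasing in $t\ge 0$. We give a short, self-contained proof. It rests on the fact that every vector lies in as many closed orthants as coordinate subspaces. Taking Euler characteristics turns this fact into a formula for the number of separable labelings, valid for all but finitely many $t>0$, in which every term is monotone. The formula needs no general position assumption. Its average is an exact expression for the probability of separability.**

***Index Terms*—Convex sets, Euler characteristic, linear separability, monotonicity, pattern classification.**

## I. Introduction

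Let $(X_1,\theta_1),\dots,(X_n,\theta_n)$ be independent pairs, where the label $\theta_i$ is $0$ or $1$ with equal probability and, given $\theta_i$, the pattern $X_i\in R^d$ has density $f_{\theta_i}$. The sample is *linearly separable* if some vector $v$ and number $T$ satisfy

$$
v\cdot X_i>T \ \text{ when } \theta_i=1,\qquad v\cdot X_i<T \ \text{ when } \theta_i=0. \tag{1}
$$

The case of equal densities is classical [2]. We quote it only for comparison.

*Theorem 1:* If $f_1=f_0$, the probability of linear separability is

$$
2^{1-n}\sum_{i=0}^{d}\binom{n-1}{i}. \tag{2}
$$

Our subject is the following theorem of Bruckstein and Cover [1].

*Theorem 2:* Let $f_0$ be any density on $R^d$, let $w$ be a unit vector, and let $f_1(x)=f_0(x+tw)$. Then the probability $P_t(n,d)$ of linear separability is nondecreasing in $t\ge0$.

The only earlier proof known to us is that of [1]. It follows the convex hulls of the two classes as $t$ grows. A labeling that loses separability in a collision is paired, by means of a hyperplane of contact, with one that gains it. To check this in full, one must choose the hyperplane, which need not be unique, determine the status of the partner before and after the collision, and show that simultaneous losses have distinct partners. Kabluchko and Tarasov [3] carry out a related pairing in detail for distribution-free counts such as (2). The inequality of Wagner and Welzl [4] shows that (2) is a lower bound for arbitrary pairs of densities (see the account in [5]), but it does not compare two positive shifts.

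The proof below has no collisions, pairing, or degenerate cases to examine. It counts the nonseparable labelings at a single value of $t$, and monotonicity is read off the answer.

The tools are standard. The construction of the Euler characteristic goes back to Hadwiger [6] (see also [7]), and we include its short proof. The description of intersecting convex hulls by orthants is classical. Barysheva [8] combines it with the Euler characteristic to count Radon partitions of random walks. Kabluchko, Last, and Zaporozhets [9] obtain identities for convex hulls from an Euler relation for the faces of a polytope met by an affine subspace. What we add is the observation that the shift enters only as the radius of an $\ell_1$ sphere, and the use of the double count (7) on that sphere.

## II. Proof of Theorem 2

As in [1], we first fix the points and count labelings. Let $x_1,\dots,x_n\in R^d$ be arbitrary. Call $S\subseteq\{1,\dots,n\}$ *separable at $t$* if the points $x_i-tw$, $i\in S$, can be separated from the points $x_i$, $i\notin S$, in the sense of (1).

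*Definition:* $\Pi(t)$ is the number of sets $S$ that are separable at $t$.

For $y\in R^n$ write $\|y\|=\sum_i|y_i|$. For $J\subseteq\{1,\dots,n\}$ let $R^J$ be the subspace of vectors that vanish outside $J$. Put

$$
A=\Big\{y\in R^n:\ \sum_i y_i=0,\ \ \sum_i y_ix_i=w\Big\},\qquad A_J=A\cap R^J,\qquad \ell_J=\frac{2}{\min_{y\in A_J}\|y\|}, \tag{3}
$$

with $\ell_J=0$ if $A_J$ is empty. The minimum is positive because $0\notin A$. None of these objects depends on $t$.

*Geometric Theorem:* For any $x_1,\dots,x_n$ and any $t>0$ other than the finitely many numbers $\ell_J$,

$$
\Pi(t)=2^n-2\,\#\{J:\ \ell_J>t \text{ and } \dim A_J \text{ is odd}\}. \tag{4}
$$

In particular, the right-continuous version of $\Pi$ is a nondecreasing step function on $t>0$.

We need the Euler characteristic in the following form. The letter $K$ denotes a compact convex set, and $U$ a bounded convex set that is open in its affine hull.

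*Lemma:* On the linear span of the indicators of such sets in $R^n$, there is a linear functional $\chi$ with $\chi(\mathbf 1_K)=1$ and $\chi(\mathbf 1_U)=(-1)^{\dim U}$ for all nonempty $K$ and $U$.

*Proof:* For a step function $g$ on the line, let $Dg=\sum_s[g(s)-g(s+)]$, where $g(s+)$ is the right limit. The map $D$ is linear. It gives $1$ for the indicator of a point or a compact interval, and $-1$ for that of a bounded open interval.

Apply $D$ in the last coordinate, and let a prime denote projection along that coordinate. Projection preserves both kinds of sets. The function $\mathbf 1_K$ becomes $\mathbf 1_{K'}$. The fibers of $U$ over $U'$ are points if $\dim U'=\dim U$, and open intervals if $\dim U'=\dim U-1$. Hence $\mathbf 1_U$ becomes $(-1)^{\dim U-\dim U'}\mathbf 1_{U'}$. Applying $D$ in all $n$ coordinates in turn gives $\chi$. ∎

*Proof of the Geometric Theorem:* Two finite sets fail to be separable exactly when their convex hulls meet. So $S$ is nonseparable at $t$ if and only if there are weights $\lambda_i\ge0$ with

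$$
\sum_{i\in S}\lambda_i=\sum_{i\notin S}\lambda_i=1,\qquad \sum_{i\in S}\lambda_ix_i-\sum_{i\notin S}\lambda_ix_i=tw. \tag{5}
$$

Substitute $y_i=\lambda_i/t$ on $S$ and $y_i=-\lambda_i/t$ off $S$. The conditions on $\lambda$ then say precisely that $y$ belongs to both

$$
\Sigma=\{y\in A:\ \|y\|=2/t\}\quad\text{and}\quad O_S=\{y:\ y_i\ge0 \text{ on } S,\ \ y_i\le0\text{ off } S\}. \tag{6}
$$

The set $\Sigma\cap O_S$ is compact, and it is convex because $\|y\|$ is linear on $O_S$. Thus $\chi(\mathbf 1_{\Sigma\cap O_S})$ is $1$ if $S$ is nonseparable and $0$ otherwise.

A vector with exactly $z$ zero coordinates lies in $2^z$ of the orthants $O_S$, and also in $2^z$ of the subspaces $R^J$. Therefore

$$
\sum_S\mathbf 1_{\Sigma\cap O_S}=\sum_J\mathbf 1_{\Sigma\cap R^J}=\sum_J\big(\mathbf 1_{K_J}-\mathbf 1_{U_J}\big), \tag{7}
$$

where $K_J=\{y\in A_J:\|y\|\le2/t\}$ and $U_J=\{y\in A_J:\|y\|<2/t\}$.

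Apply $\chi$ to (7). The left side gives $2^n-\Pi(t)$. On the right, $K_J$ and $U_J$ are both empty if $\ell_J<t$. If $\ell_J>t$, both are nonempty and $U_J$ is open in $A_J$, so $J$ contributes $1-(-1)^{\dim A_J}$. This is (4). ∎

To deduce Theorem 2, draw $x_1,\dots,x_n$ independently from $f_0$. Since $x_i-tw$ has density $f_1$,

$$
P_t(n,d)=2^{-n}E\,\Pi(t). \tag{8}
$$

Fix $t>0$. Multiplying all the $x_i$ by $c>0$ multiplies $\ell_J$ by $c$. The set of configurations with $\ell_J=t$ therefore meets each ray from the origin of $R^{nd}$ at most once, and has measure zero by polar coordinates. (It is a Borel set, since compactness shows that each set $\{\ell_J\ge s\}$ is closed.) Thus (4) holds almost surely, and we may substitute it in (8). Its right side is nondecreasing in $t$, so $P_t(n,d)$ is nondecreasing for $t>0$.

Finally, the inequalities (1) are strict, so a set that is separable at $0$ is separable at all small $t$. Hence $\Pi(0)$ never exceeds the right side of (4), and $P_0(n,d)\le P_t(n,d)$. Theorem 2 is proved. ∎

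*Remark:* It is noted in [1] that monotonicity also holds when the hyperplane must pass through a fixed point. The same count proves this. Take the point to be the origin, fix $\eta>0$, and put $p_i=x_i-tw$ on $S$ and $p_i=-(x_i+\eta tw)$ off $S$. The case of interest is $\eta=0$. Separation fails exactly when $0\in\operatorname{conv}\{p_i\}$. After scaling the weights, this says that some $y\in O_S$ satisfies

$$
\sum_i y_ix_i=w,\qquad g(y):=2\sum_i\max(y_i,-\eta y_i)=2/t .
$$

Like $\|y\|$, the function $g$ is convex, linear on each orthant, and positive away from $0$. The proof above therefore applies with $g$ in place of $\|\cdot\|$ and with $\sum_i y_i=0$ dropped from (3). This gives monotonicity for each $\eta>0$. For $\eta=0$ and fixed $t$, the $p_i$ have a joint density, so the origin is almost surely not on the boundary of their convex hull. The probabilities thus converge as $\eta\downarrow0$, and monotonicity passes to the limit.

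## III. An Exact Formula for Separability

The count (4) also determines the value of $P_t(n,d)$. Let $L_j$ be the length of the longest segment parallel to $w$ in the convex hull of $j$ independent points with density $f_0$. We claim that, under the hypotheses of Theorem 2 and for $t>0$,

$$
P_t(n,d)=1-2^{1-n}\sum_{j=d+2,\,d+4,\,\dots}\binom nj\Pr\{L_j>t\}. \tag{9}
$$

First, $\ell_J$ is the length of the longest segment parallel to $w$ in $\operatorname{conv}\{x_i:i\in J\}$. Indeed, suppose that two points of this hull, with convex weights $\lambda$ and $\mu$, differ by $sw$ with $s>0$. Then $(\lambda-\mu)/s$ lies in $A_J$ and has norm at most $2/s$, so $s\le\ell_J$. Conversely, if $y\in A_J$ has norm $2/\ell_J$, then the positive and negative parts of $\ell_Jy$ are the convex weights of two points that differ by $\ell_Jw$.

Second, random points with a density are almost surely in general position. In that case $A_J$ has at most one point when $|J|\le d+1$, and has dimension $|J|-d-1$ otherwise. The sets counted in (4) are then those of size $d+2,d+4,\dots$ with $\ell_J>t$, and (9) follows from (8).

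Two known formulas serve as checks. As $t\downarrow0$, each probability in the sum tends to $1$, and Pascal's rule reduces (9) to (2). For $d=1$ and $w=1$, the variable $L_j$ is the sample range, so that $\Pr\{L_j\le t\}=j\int\psi^{j-1}f_0$ with $\psi(s)=\int_s^{s+t}f_0$. Summing over odd $j$ gives

$$
P_t(n,1)=\frac n{2^n}\int_{-\infty}^{\infty}\big\{[1+\psi(s)]^{n-1}+[1-\psi(s)]^{n-1}\big\}f_0(s)\,ds,
$$

which is the one-dimensional formula of [1, eq. (10)] in the case of translated densities.
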